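# Robin Hood Bidding Games on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Robin Hood bidding game, two players bid for the right to move a token along a graph. Before each auction, a fraction $\lambda$ of the gap between their budgets passes from the richer to the poorer. Without redistribution, thresholds on undirected graphs are found by a classical steepest-path algorithm. We ask whether undirected graphs remain tractable under redistribution, where the local equations can have exponentially many solutions and the threshold is the greatest of them.

We show that reachability thresholds on undirected graphs can be computed exactly in polynomial time, for rational $0<\lambda<\frac12$ given in binary. This holds whenever every edge on a cycle can be traversed in both directions, and it extends to parity objectives with a fixed number of priorities. The main tool is a comparison principle based on polynomially many averages of three values. It also shows that on these graphs every chain of solutions has length $O(|V||E|)$, unless $\lambda=\sin^2\frac{\pi}{2k}$ for an integer $k\ge3$. At each exceptional value there is a path with an infinite chain.

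## 1 Introduction

In a *bidding game* [7, 4], two players move a token along a graph, and an auction decides who makes each move. Under *Richman* bidding the higher bidder pays the bid to the opponent. Player 1 tries to reach a target and Player 2 tries to stop her. The *threshold* of a vertex is the share of the total budget above which she wins and below which she loses.

Almagor, Avni and Dafni [1] added a regulator to this model. In their *Robin Hood games*, the richer player hands over a fraction $\lambda$ of the budget difference before every auction. Thresholds still exist and satisfy a local equation, the *average property*. However, the equation may have many solutions, and the threshold is the greatest one. They compute it by mixed-integer linear programming, and view the non-convexity of the solution set as evidence against a polynomial-time algorithm for general graphs.

The examples of [1] have a feature in common: every move along a cycle can be undone. For $\lambda=0$ this matters a great deal. Lazarus, Loeb, Propp, Stromquist and Ullman [7] solve undirected games in polynomial time, by repeatedly interpolating along a steepest path between vertices whose thresholds are known. We ask whether undirected games stay tractable when wealth is redistributed. Interpolation already fails on a single path.

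**Example 1.1.** Take the path $0-1-2-3-4$, where the play stops at either end and the target is $0$. For $\lambda=0$ the thresholds are $(0,\frac14,\frac12,\frac34,1)$. For $\lambda=\frac15$, solving the linear equations along the path gives $(0,\frac1{12},\frac12,\frac{11}{12},1)$. This function has the average property, but so do
$$(0,0,\tfrac3{11},\tfrac8{11},1)\qquad\text{and}\qquad(0,\tfrac3{11},\tfrac8{11},1,1).$$
The threshold is the last of the three. A graph made of $k$ copies of this path has at least $3^k$ solutions.

Call a graph *reversible* if every edge that lies on a cycle is present in both directions. This covers undirected graphs and acyclic graphs. Our main result, Theorem 4.8, is that thresholds on reversible graphs can be computed exactly in polynomial time, with the rational factor $0<\lambda<\frac12$ as part of the input.

Writing $1-2\lambda=\cos\theta$ turns the average property into a discrete oscillator equation. Straight lines become sinusoids, and slope becomes amplitude. We first use this to solve paths (Section 3). On general undirected graphs, a sweep by decreasing amplitude finds a solution, but it can be the wrong one. To reach the greatest solution we prove a comparison principle: if one solution exceeds another somewhere, then one of polynomially many fixed averages is nonnegative on the first and nonpositive on the second. These averages tell us how far an upper bound can safely be lowered (Section 4).

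In Section 5 we use the same principle to bound the length of chains of solutions, except when $\lambda=\sin^2\frac{\pi}{2k}$. The first exception is $\lambda=\frac14$, the value at which [1] finds both a discontinuity and a continuum of solutions. We then show that, on reversible graphs and for rational $\lambda$, parity thresholds exist and are computable in polynomial time for any fixed number of priorities.

The best previous bounds known to us for $\lambda>0$ are those for arbitrary graphs. Reachability thresholds can be compared with a given bound in NP [1]. Robin Hood games are also instances of bidding games with charging, for which Büchi thresholds have a $\Pi_2^{\mathrm P}$ upper bound [3].

The steepest-path method has been extended to weighted graphs [6] and to biased tug-of-war [10]. Our sweep follows its outline, and the idea of adapting the notion of slope to the equation appears in [10]. In those settings the solution is unique, so there is no need to select one. Our comparison principle combines comparison with cones, familiar from tug-of-war [9], with Sturm's classical oscillation argument. A continuous relative of our equation is the eigenvalue problem for the infinity Laplacian [5].

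## 2 Preliminaries

Let $G=(V,E)$ be a finite directed graph, possibly with loops, and let $n=|V|$. We write $\Gamma(v)$ for the set of successors, or *neighbors*, of $v$. A vertex without neighbors is a *sink*. The graph is *undirected* if $(u,v)\in E$ implies $(v,u)\in E$ whenever $v$ is not a sink. It is *reversible* if this implication holds whenever $(u,v)$ lies on a cycle.

A game consists of $G$, a set $T$ of target sinks, and a factor $0<\lambda<\frac12$. The budgets are $x$ and $1-x$, and we record them by Player 1's *lead* $a=2x-1$. In each step, redistribution first replaces $a$ by $(1-2\lambda)a$. The players then bid simultaneously within their budgets, with ties going to Player 1. The winner pays the bid to the loser and moves the token. Player 1 wins if the token reaches $T$. The threshold $\mathsf{Th}(v)$ is the number such that, from $v$, Player 1 has a winning strategy if $x>\mathsf{Th}(v)$, and Player 2 has one if $x<\mathsf{Th}(v)$.

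Throughout, we put
$$c=1-2\lambda=\cos\theta,\qquad 0<\theta<\tfrac\pi2,\qquad m=\max\{k\in\mathbb N: k\theta<\pi\}\ge2 .$$
We call $\lambda$ *resonant* if $(m+1)\theta=\pi$, that is, if $\lambda=\sin^2\frac{\pi}{2k}$ for an integer $k\ge3$. By Niven's theorem [8], if $\theta/\pi$ and $\cos\theta$ are both rational then $\cos\theta\in\{0,\pm\frac12,\pm1\}$. Hence $\theta/\pi$ is irrational for every rational $\lambda\neq\frac14$.

**Boxes and solutions.** For $y:V\to\mathbb R$ and a non-sink $v$, let
$$My(v)=\frac{\max_{u\in\Gamma(v)}y(u)+\min_{u\in\Gamma(v)}y(u)}{2c}.$$
A *box* is a pair of functions $\mathrm{lo}\le\mathrm{hi}$ on $V$. A vertex is *pinned* if its two bounds coincide, and we require all sinks to be pinned. Let $Fy(v)$ be $My(v)$ truncated to $[\mathrm{lo}(v),\mathrm{hi}(v)]$. At a sink, let $Fy(v)$ be the pinned value. A *solution* of the box is a fixed point of $F$. Equivalently, $\mathrm{lo}\le y\le\mathrm{hi}$ and
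$$y(v)>\mathrm{lo}(v)\Rightarrow y(v)\le My(v),\qquad y(v)<\mathrm{hi}(v)\Rightarrow y(v)\ge My(v).\tag{1}$$

The map $F$ is monotone and continuous. Thus the iterates $F^k(\mathrm{hi})$ decrease to the greatest solution, which dominates every $y$ with $y\le Fy$. Least solutions are obtained from greatest ones by negating the box.

The *box of a game* pins $T$ at $-1$, pins the other sinks at $1$, and has bounds $\pm1$ elsewhere. A function $f$ has the average property of [1] exactly when $2f-1$ solves this box.

**Theorem 2.1 ([1]).** *Every game has a threshold function, and $2\mathsf{Th}-1$ is the greatest solution of its box.*

**Sinusoids.** The sequences satisfying $t_{k-1}+t_{k+1}=2ct_k$ are the sinusoids $t_k=A\cos(\psi+k\theta)$. If $\sin L\theta\ne0$, such a sequence is determined by $t_0$ and $t_L$:
$$t_k=\frac{\sin((L-k)\theta)\,t_0+\sin(k\theta)\,t_L}{\sin L\theta}.\tag{2}$$
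For an arbitrary sequence and $L\ge2$, collecting coefficients gives
$$\sum_{k=1}^{L-1}\sin(k\theta)\,(t_{k-1}+t_{k+1}-2ct_k)=\sin\theta\;t_0-\sin(L\theta)\,t_{L-1}+\sin((L-1)\theta)\,t_L.\tag{3}$$
When $\lambda$ is rational, the recurrence computes $\cos k\theta$ and $\sin k\theta/\sin\theta$ as rationals with $O(k\cdot\mathrm{size}(\lambda))$ bits.

## 3 A Guiding Example: Paths

Let $P_L$, for $L\ge2$, be the undirected path on $0,\dots,L$, with sinks $0$ and $L$ and target $0$.

**Proposition 3.1.** *Let $r=\min(L,m)$. On $P_L$ we have $\mathsf{Th}(j)=1$ for $j\ge r$, and*
$$2\mathsf{Th}(j)-1=\frac{\sin((j-r/2)\theta)}{\sin(r\theta/2)}\qquad(0\le j\le r).$$

*Proof.* Let $S_j$ be the right-hand side. Put $y(j)=S_j$ for $j\le r$ and $y(j)=1$ for $j>r$. Since $r\theta<\pi$, the values $S_0,\dots,S_r$ increase from $-1$ to $1$. We have $y(j)=My(j)$ for $0<j<r$, and $My(j)=1/c>1$ for $r<j<L$. If $r<L$, then $r=m$, so $\pi\le(r+1)\theta<2\pi$ and $S_{r+1}\le1$. This gives $My(r)\ge(S_{r-1}+S_{r+1})/(2c)=1$. Hence $y$ is a solution.

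Let $g$ be the greatest solution and put $t_j=g(j)-y(j)\ge0$. Then $t_0=0$, and $t_j=0$ for $j\ge r$. For $0<j<r$ we have $g(j)>-1$, so (1) gives $t_{j-1}+t_{j+1}\ge2ct_j$. Identity (3) with length $r$ yields $-\sin(r\theta)\,t_{r-1}\ge0$, so $t_{r-1}=0$. Repeating this with lengths $r-1,\dots,2$ gives $g=y$. ∎

For $L=3$ and $\lambda<\frac14$ we get $\mathsf{Th}(2)=\frac{2-2\lambda}{3-4\lambda}$, which is the curve computed in [1]. Its jump at $\frac14$ is the first of a sequence.

**Corollary 3.2.** *As a function of $\lambda\in(0,\frac12)$, the threshold function of $P_L$ is discontinuous exactly at $\lambda_k=\sin^2\frac{\pi}{2k}$ for $3\le k\le L$. At $\lambda_k$, the box of $P_k$ has an infinite chain of solutions.*

*Proof.* The formula is continuous while $r$ is constant, and $r$ changes exactly at $\theta=\pi/k$ for $3\le k\le L$. There $2\mathsf{Th}(k-1)-1$ jumps from $\cos(\pi/k)$ to $1$. For $\theta=\pi/k$ and all small $s\ge0$, the functions $j\mapsto-\cos j\theta+s\sin j\theta$ solve the box of $P_k$, and they increase with $s$. ∎

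## 4 Computing Thresholds in Polynomial Time

Section 4.1 introduces amplitudes, and Section 4.2 proves the comparison principle. Section 4.3 finds some solution of a box, and Section 4.4 uses this as a subroutine to find the greatest one. Section 4.5 passes to reversible graphs. Until then, $G$ is *symmetric*: it has no sinks, and every edge is present in both directions. Pinned vertices play the role of sinks.

### 4.1 Amplitudes

Define $\mathrm{amp}(t,t')\ge0$ by
$$\mathrm{amp}(t,t')^2=\frac{t^2+t'^2-2ctt'}{\sin^2\theta}=t^2+\frac{(t'-ct)^2}{\sin^2\theta}.$$
This is the amplitude of the sinusoid with consecutive values $t,t'$. The *$y$-amplitude* of an edge $(u,v)$ is $\mathrm{amp}(y(u),y(v))$. For $|t|\le A$, put
$$\mathrm{up}_A(t)=ct+\sin\theta\sqrt{A^2-t^2},\qquad \mathrm{dn}_A(t)=ct-\sin\theta\sqrt{A^2-t^2}.$$
For $\psi\in[0,\pi]$, these maps send $A\cos\psi$ to $A\cos(\psi-\theta)$ and $A\cos(\psi+\theta)$, respectively. For $|\varphi|\le\frac\pi2$, they send $A\sin\varphi$ to $A\sin(\varphi+\theta)$ and $A\sin(\varphi-\theta)$.

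**Lemma 4.1.** *Let $A\ge0$.*

1. *We have $\mathrm{amp}(t,t')\le A$ if and only if $|t|\le A$ and $\mathrm{dn}_A(t)\le t'\le\mathrm{up}_A(t)$.*
2. *If $|\varphi-\varphi'|\le\theta$ and $|\varphi+\varphi'|\le\pi-\theta$, then $|\varphi|,|\varphi'|\le\frac\pi2$ and $\mathrm{amp}(A\sin\varphi,A\sin\varphi')\le A$.*
3. *Suppose $A$ is the largest $y$-amplitude of an edge at $v$. If $y(v)\le My(v)$, then $\max_{\Gamma(v)}y=\mathrm{up}_A(y(v))$. If $y(v)\ge My(v)$, then $\min_{\Gamma(v)}y=\mathrm{dn}_A(y(v))$.*

*Proof.* Part 1 follows from the second expression for $\mathrm{amp}^2$.

In part 2, adding the hypotheses gives the bounds on $|\varphi|$ and $|\varphi'|$. Also $\varphi'\le\min(\varphi+\theta,\ \pi-\varphi-\theta)\le\frac\pi2$, so $\sin\varphi'\le\sin(\varphi+\theta)$. Symmetrically $\sin\varphi'\ge\sin(\varphi-\theta)$, and part 1 applies.

In part 3, the inequality $y(v)\le My(v)$ implies $\max_{\Gamma(v)}y-cy(v)\ge|y(u)-cy(v)|$ for every $u\in\Gamma(v)$. So a maximizing neighbor attains the amplitude $A$ and has value at least $cy(v)$. The other case is symmetric. ∎

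### 4.2 A Comparison Principle

**Definition 4.2.** If $m\le2n+1$, a *test* is a linear function
$$\ell(y)=\frac{\sin\theta\;y(u)-\sin((m+1)\theta)\,y(v)+\sin(m\theta)\,y(w)}{\sin\theta-\sin((m+1)\theta)+\sin(m\theta)},$$
where $u\in V$ and $(v,w)\in E$. If $m>2n+1$, the tests are the functions $\ell(y)=y(u)$ for $u\in V$.

Since $\pi\le(m+1)\theta<2\pi$, the middle coefficient is nonnegative, and it vanishes only for resonant $\lambda$. So every test is a weighted average $\sum_v\ell_v\,y(v)$ of at most three values. There are at most $n|E|$ tests. For rational $\lambda$ their weights are rational and computable in polynomial time.

**Lemma 4.3.** *Let $y,z:V\to\mathbb R$, and suppose that $D=\{v:y(v)>z(v)\}$ is nonempty. If $y\le My$ and $z\ge Mz$ on $D$, then some test satisfies*
$$\ell(y)\ge0\ge\ell(z).$$
*If $\lambda$ is not resonant, the test can be chosen to give positive weight to a vertex of $D$.*

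The idea is to find a crest of $y$ inside $D$ and walk away from it in both directions, always moving to a neighbor that minimizes $z$. A sinusoid fits between $z$ and $y$ along this walk. Sturm's argument shows that it does so for half a period, which is the length that a test detects.

*Proof.* Let $A>0$ be the largest $y$-amplitude or $z$-amplitude of an edge incident with $D$. Replacing $(y,z)$ by $(-z,-y)$ preserves the hypotheses and the conclusion, so we may assume that $y$ attains $A$.

*Finding a crest.* Among the vertices of $D$ that have an edge of $y$-amplitude $A$, choose $v_0$ with $y(v_0)$ maximal. Let $v_{-1}$ be a neighbor of $v_0$ that maximizes $y$. Write $y(v_0)=A\cos\psi$ with $\psi\in[0,\pi]$. By Lemma 4.1(3), $y(v_{-1})=A\cos(\psi-\theta)$.

We claim that $\psi<\theta$. Write $z(v_0)=A\cos\psi'$ with $\psi<\psi'\le\pi$. If $\psi\ge\theta$, then Lemma 4.1(1) gives
$$z(v_{-1})\le A\cos(\psi'-\theta)<A\cos(\psi-\theta)=y(v_{-1}).$$
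Then $v_{-1}$ lies in $D$, has an edge of $y$-amplitude $A$, and satisfies $y(v_{-1})>y(v_0)$. This contradicts the choice of $v_0$.

*The walk.* For each vertex $v$ fix a neighbor $\nu(v)$ that minimizes $z$. Put $v_{k+1}=\nu(v_k)$ for $k\ge0$, and $v_{k-1}=\nu(v_k)$ for $k\le-1$. Write
$$y_k=y(v_k),\qquad z_k=z(v_k),\qquad S_k=A\cos(\psi+k\theta).$$
Choose an inclusion-maximal integer interval $[p,q]\supseteq[-1,1]$ such that $q-p\le m+1$ and $z_k<S_k$ for $p<k<q$. One exists because $z_0<y_0=S_0$. Since $p\ge-m$ and $q\le m$, we have $|\psi+k\theta|<\pi$ for $p\le k<q$.

We show that
$$y_k\ge S_k\qquad(p\le k<q).\tag{4}$$
Equality holds for $k=-1$ and $k=0$, and we proceed outwards. Suppose (4) holds at some $k$ with $p<k<q$. Then $y_k>z_k$, so $v_k\in D$ and its edges have $y$-amplitude at most $A$. Therefore $y_k=A\cos\chi$ with $0\le\chi\le|\psi+k\theta|$, and every neighbor of $v_k$ has $y$-value at least $A\cos(\chi+\theta)$. Let $k'$ be the next index outwards. If $p\le k'<q$, then $\chi+\theta\le|\psi+k'\theta|<\pi$, which gives (4) at $k'$.

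In particular, $v_k\in D$ for $p<k<q$. By symmetry of $G$, both $v_{k-1}$ and $v_{k+1}$ are neighbors of $v_k$, and one of them minimizes $z$. Since $z\ge Mz$ on $D$, we obtain
$$z_{k-1}+z_{k+1}\le2cz_k\qquad(p<k<q).\tag{5}$$

*The walk is long.* Suppose that $L=q-p\le m$. Maximality gives $z_p\ge S_p$ and $z_q\ge S_q$. Apply (3) to $t_k=z_{p+k}-S_{p+k}$. The left side is nonpositive by (5). The right side is positive, because $t_0,t_L\ge0$, $t_{L-1}<0$ and $\sin L\theta>0$. This contradiction shows that $q-p=m+1$.

*The case $m\le2n+1$.* Take the test given by the vertex $v_p$ and the edge $(v_{q-1},v_q)$. By (3) and (5), $\ell(z)\le0$.

As above, $y_{q-1}=A\cos\chi$ with $0\le\chi\le\psi+(q-1)\theta$, and $y_q\ge A\cos(\chi+\theta)$. Since $q-1=p+m$, we have
$$0<-(\psi+p\theta)\le m\theta-\chi<\pi.$$
Hence (4) gives $y_p\ge A\cos(\chi-m\theta)$. The numerator of $\ell(y)$ is therefore at least
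$$A\big[\sin\theta\cos(\chi-m\theta)-\sin((m+1)\theta)\cos\chi+\sin(m\theta)\cos(\chi+\theta)\big].$$
This equals $0$, by (3) applied to the sinusoid $t_k=\cos(\chi+(k-m)\theta)$. If $\lambda$ is not resonant, the vertex $v_{q-1}\in D$ has positive weight.

*The case $m>2n+1$.* Now $q\ge n+2$ or $p\le-n-2$. Accordingly, consider the list $v_0,\dots,v_n$ or the list $v_{-1},\dots,v_{-n-1}$. It lies in $D$ and repeats a vertex, so its first $n$ entries contain a cycle $Z$ of the map $\nu$. The argument for (5) applies to every three cyclically consecutive vertices of $Z$. Summing gives $2\sum_Zz\le2c\sum_Zz$, so $z_k\le0$ for some $v_k$ among these $n$ entries. For this index $|\psi+k\theta|\le n\theta<\frac\pi2$, so $y_k\ge S_k>0$. The test that evaluates at $v_k$ is as required. ∎

### 4.3 Finding Some Solution

**Lemma 4.4.** *Given a symmetric graph, a rational $\lambda\ne\frac14$ and a rational box, a solution can be computed in polynomial time.*

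*Proof.* The algorithm pins vertices in rounds, and $\mathrm{lo},\mathrm{hi}$ denote the current bounds. An edge is *live* if it has an unpinned endpoint. Let $\mathrm{dist}$ be the distance along live edges, which may be infinite. Put $\alpha(t)=\arcsin t$ for $|t|\le1$ and $\alpha(t)=\pi t/2$ otherwise, so that $\alpha$ is continuous and strictly increasing.

For a *level* $A>0$, let $\Phi(A)$ be the set of functions $\varphi:V\to\mathbb R$ such that $\alpha(\mathrm{lo}/A)\le\varphi\le\alpha(\mathrm{hi}/A)$, and $|\varphi(u)-\varphi(v)|\le\theta$ on every live edge. Define the McShane–Whitney envelopes
$$\varphi^+(v)=\min_b\{\alpha(\mathrm{hi}(b)/A)+\theta\,\mathrm{dist}(v,b)\},$$
$$\varphi^-(v)=\max_b\{\alpha(\mathrm{lo}(b)/A)-\theta\,\mathrm{dist}(v,b)\}.$$
Consider the following inequalities.

- **(I1)** $\alpha(\mathrm{lo}(b')/A)-\alpha(\mathrm{hi}(b)/A)\le\theta\,\mathrm{dist}(b,b')$ for all $b\ne b'$.
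- **(I2)** $\varphi^+(u)+\varphi^+(v)\le\pi-\theta$ for all live edges $(u,v)$.
- **(I3)** $\varphi^-(u)+\varphi^-(v)\ge\theta-\pi$ for all live edges $(u,v)$.

Call $A$ *admissible* if all of them hold, and *tight* if at least one is an equality. Condition (I1) says that $\Phi(A)$ is nonempty, in which case $\varphi^+$ and $\varphi^-$ are its greatest and least elements. So $A$ is admissible exactly when $\Phi(A)\ne\emptyset$ and every member satisfies $|\varphi(u)+\varphi(v)|\le\pi-\theta$ on live edges. All sufficiently large levels are admissible and not tight, and we start among these.

*A round.* Move to the largest tight level $A$ that does not exceed the current level, if there is one. By continuity it is admissible. Choose an equality, and define $\varphi\in\Phi(A)$ and a walk $w_0,\dots,w_L$ of live edges as follows.

- For (I1), take $\varphi=\varphi^+$ and a shortest path from $b$ to $b'$. Along it $\varphi$ rises in steps of $\theta$ from $\alpha(\mathrm{hi}(b)/A)$ to $\alpha(\mathrm{lo}(b')/A)$.
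- For (I2), take $\varphi=\varphi^+$, and let $b,b'$ attain the minima defining $\varphi^+(u),\varphi^+(v)$. Concatenate a shortest path from $b$ to $u$, the edge $(u,v)$, and a shortest path from $v$ to $b'$. At both ends $\varphi=\alpha(\mathrm{hi}/A)$, and $\varphi$ rises in steps of $\theta$ towards $u$ and $v$. The equality gives $\sin\varphi(v)=\sin(\varphi(u)+\theta)$ and $\sin\varphi(u)=\sin(\varphi(v)+\theta)$.
- For (I3), argue symmetrically with $\varphi^-$ and $\mathrm{lo}$.

In each case $1\le L<2n$, and $|\varphi(w_k)|\le\frac\pi2$ by Lemma 4.1(2). The values $t_k=A\sin\varphi(w_k)$ thus lie within the current bounds, and they have two properties.

- **(P1)** For $0<k<L$, we have $\{t_{k-1},t_{k+1}\}=\{\mathrm{dn}_A(t_k),\mathrm{up}_A(t_k)\}$.
- **(P2)** At each end of the walk, either the value $t$ is the upper bound and the adjacent value is $\mathrm{up}_A(t)$, or $t$ is the lower bound and the adjacent value is $\mathrm{dn}_A(t)$.

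Pin every $w_k$ at $t_k$. This pins at least one new vertex. The new $\Phi(A)$ consists of the members of the old one that agree with $\varphi$ on the walk. It is a nonempty subset of the old one, so $A$ remains admissible.

If no tight level remains, then all smaller positive levels are admissible. Letting the level tend to $0$ shows that $\mathrm{lo}(v)\le0\le\mathrm{hi}(v)$ at every endpoint of a live edge. We then pin all remaining vertices at $0$. Their neighbors also have value $0$, so they satisfy (1).

*Correctness.* Let $y$ be the output. An edge that ceases to be live at level $A$ has $y$-amplitude at most $A$, by Lemma 4.1(2). Levels never increase. Hence, if $v$ is first pinned at level $A$, all its neighbors have values between $\mathrm{dn}_A(y(v))$ and $\mathrm{up}_A(y(v))$. These two numbers sum to $2cy(v)$. If $v$ occurs in the interior of the walk, (P1) gives $y(v)=My(v)$. Otherwise (P2) gives $y(v)=\mathrm{hi}(v)\le My(v)$ or $y(v)=\mathrm{lo}(v)\ge My(v)$, for the original bounds of $v$. Thus $y$ solves the original box.

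*Running time.* By (P1) and (P2), the values $t_k$ form a sinusoid of amplitude $A$ whose end values are among the current bounds. Since $\theta/\pi$ is irrational, (2) applies. So the square of the next tight level belongs to a computable list of $O(n^3)$ rationals. We scan the positive candidates downwards from the current level until one is tight. In the first round we scan from the top of the list. Every level examined is admissible.

It remains to decide whether an admissible level is tight. At endpoints of live edges we have $|\varphi^\pm|\le\frac\pi2$. Hence $A\sin\varphi^+(v)$ is the least of the iterates $\mathrm{up}_A^k(h)$, where $h=\mathrm{hi}(b)$ and $k=\mathrm{dist}(v,b)<\infty$, subject to $|h|\le A$ and $\mathrm{up}_A^j(h)\le cA$ for $j<k$. These iterates have the form
$$h\cos k\theta+\frac{\sin k\theta}{\sin\theta}\sqrt{(1-c^2)(A^2-h^2)}.$$
Equality in (I1) means that the iterate for $b$ and $v=b'$ meets these conditions and equals $\mathrm{lo}(b')$. Equality in (I2) means that $t=A\sin\varphi^+(u)$ satisfies $t\ge cA$ and $\mathrm{up}_A(t)=A\sin\varphi^+(v)$. Condition (I3) is symmetric. Each comparison involves at most two square roots of rationals, and is decided exactly by squaring.

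There are at most $n$ rounds. By (2), each multiplies a common denominator of the bounds by an integer with $O(n\cdot\mathrm{size}(\lambda))$ bits. All values stay inside the original box, so their sizes remain polynomial. ∎

**Example 4.5.** The sweep can miss the greatest solution. Take $\lambda=\frac15$ and the path $e-u-w$, where $e$ is pinned at $-\frac15$ and $u,w$ have bounds $\pm1$. The first tight level is $\sqrt5/2$, where the only equality is (I3) on the edge between $u$ and $w$. The output is $y(u)=y(w)=-1$. However, $y(u)=\frac23$, $y(w)=1$ is also a solution.

### 4.4 Finding the Greatest Solution

Fix a rational $\lambda\neq\frac14$ and a rational box with bounds in $[-1,1]$. For $\varepsilon\ge0$, let $g_\varepsilon$ be the greatest solution of the shifted box $(\mathrm{lo}+\varepsilon,\mathrm{hi}+\varepsilon)$. A small shift moves the nonnegative test values away from zero.

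**Lemma 4.6.** *One can compute in polynomial time a power of two $\varepsilon\in(0,1)$ such that no test has $\ell(g_\varepsilon)\in[0,\varepsilon)$, and such that $g_0$ can be recovered from $g_\varepsilon$ in polynomial time.*

*Proof.* We have $M(g_0+\varepsilon)=Mg_0+\varepsilon/c\ge Mg_0+\varepsilon$. So $g_0+\varepsilon$ lies below its image under the shifted operator, and $g_\varepsilon\ge g_0+\varepsilon$.

For an upper bound, let a *type* specify at each vertex a maximizing neighbor, a minimizing neighbor, and one of the three cases of truncation. For each type, consider the pairs $(y,\varepsilon)$ with $0\le\varepsilon\le1$ in which $y$ is a solution of that type for the shifted box. They form a polytope with a description of polynomial size. By the standard bounds on vertices of rational polyhedra [11], we can compute an integer $K$ of polynomial bit length such that every vertex of every such polytope has a common denominator at most $K$. Enlarge $K$ so that the same holds for the weights of each test.

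The point $(g_0,0)$ is such a vertex, since it uniquely maximizes $\sum_vy(v)$ on the face $\varepsilon=0$ of its polytope.

Let $\varepsilon$ be the largest power of two strictly below $1/(6K^3)$. Write $(g_\varepsilon,\varepsilon)$ as a convex combination of the vertices of its polytope. A positive last coordinate is at least $1/K$, so the vertices that have one carry total weight at most $K\varepsilon<1$. The remaining vertices average to a solution of the unshifted box, which is at most $g_0$. All coordinates lie in $[-1,2]$. Therefore
$$g_0+\varepsilon\le g_\varepsilon\le g_0+3K\varepsilon<g_0+\frac1{2K^2}.$$

If $\ell(g_0)\ge0$, then $\ell(g_\varepsilon)\ge\varepsilon$. Otherwise $\ell(g_0)\le-1/K^2$, and so $\ell(g_\varepsilon)<0$. Finally, $g_0(v)$ is the only rational with denominator at most $K$ at distance less than $1/(2K^2)$ from $g_\varepsilon(v)$. Continued fractions find it in polynomial time [11]. ∎

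**Proposition 4.7.** *On a symmetric graph with rational $\lambda\ne\frac14$, the greatest solution of a rational box with bounds in $[-1,1]$ can be computed in polynomial time.*

*Proof.* Take $\varepsilon$ from Lemma 4.6. From now on $(\mathrm{lo},\mathrm{hi})$ denotes the shifted box, and it suffices to compute $g=g_\varepsilon$. We maintain a function $z$ with $g\le z\le\mathrm{hi}$. Start with $z=\mathrm{hi}$ and repeat the following steps.

1. Call a test *active* if $\ell(z)\ge\varepsilon$. For each vertex $v$, let $\delta(v)$ be the largest power of two that is at most $\ell(z)/(4\ell_v)$ for every active test with $\ell_v>0$. If there is no such test, put $\delta(v)=\infty$.
2. Put $\mathrm{lo}'=\max(\mathrm{lo},z-\delta)$. Use Lemma 4.4 to compute a solution $w$ of the box $(\mathrm{lo}',\mathrm{hi})$.
3. If $w(v)=z(v)-\delta(v)$ for some $v$, lower $z(v)$ to this value and return to step 1. Otherwise output $w$.

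We claim that $w\ge g$ in every iteration. Suppose not. At each vertex with $g(v)>w(v)$, we have $g(v)>\mathrm{lo}(v)$ and $w(v)<\mathrm{hi}(v)$. By (1) and Lemma 4.3, some test has $\ell(g)\ge0\ge\ell(w)$. Lemma 4.6 gives $\ell(z)\ge\ell(g)\ge\varepsilon$, so this test is active. But then
$$\ell(w)\ge\ell(z)-\sum_{v:\,\ell_v>0}\ell_v\,\delta(v)\ge\tfrac14\,\ell(z)>0,$$
a contradiction.

The claim shows that step 3 preserves $z\ge g$. When the algorithm stops, $w>z-\delta$ everywhere, so $w(v)>\mathrm{lo}(v)$ implies $w(v)>\mathrm{lo}'(v)$. By (1), $w$ then solves $(\mathrm{lo},\mathrm{hi})$. Since $w\ge g$, we get $w=g$.

Suppose that $z(v)$ is lowered, and let $\ell$ be an active test minimizing $\ell(z)/(4\ell_v)$. Then $\ell_v\delta(v)>\ell(z)/8$, so $\ell(z)$ is multiplied by at most $\frac78$. Test values start at most at $2$ and never increase. Each test can therefore play this role only $O(\log(2/\varepsilon))$ times before it becomes inactive. This gives $O(n|E|\log(2/\varepsilon))$ iterations.

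Every finite $\delta(v)$ is an integer multiple of $\varepsilon/4$, and $z$ stays in the box. So all calls to Lemma 4.4 have inputs of polynomial size. ∎

### 4.5 Games Played on Reversible Graphs

Let $G$ be reversible, and let $C$ be a strongly connected component other than a sink. Form a graph $G_C$ from the vertices of $C$, their neighbors, the edges that start in $C$, and the reverses of those edges. Edges inside $C$ are already present in both directions. Thus $G_C$ is symmetric, and each vertex of $C$ has the same neighbors as in $G$.

**Theorem 4.8.** *Given a Robin Hood reachability game on a reversible graph, with rational $0<\lambda<\frac12$ in binary, the threshold function can be computed exactly in polynomial time. If $\lambda\ne\frac14$, the same holds for the greatest and least solutions of every rational box with bounds in $[-1,1]$ on such a graph.*

*Proof.* If $\lambda=\frac14$, then $2c=1$. The iterates $F^k(\mathrm{hi})$ for the box of the game take values in $\{-1,0,1\}$, so they stabilize within $2n$ steps.

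Let $\lambda\ne\frac14$, and let $g$ be the greatest solution of the given box. On a component $C$, it agrees with the greatest solution on $G_C$ in which the vertices outside $C$ are pinned at their $g$-values. Indeed, $g$ solves that smaller box, and substituting a larger solution into $g$ would give a function $y\le Fy$ that exceeds $g$ somewhere.

We can therefore process the components from the sinks upwards, applying Proposition 4.7 to each. The values of $g$ have polynomial size, because the vertex argument in Lemma 4.6 applies to any graph. So the total time is polynomial. Least solutions follow by negation, and thresholds by Theorem 2.1. ∎

## 5 Chains of Solutions and Parity Objectives

Example 1.1 shows that there can be exponentially many solutions. Away from resonance, only polynomially many of them can be pairwise comparable.

**Proposition 5.1.** *Consider a box on a reversible graph.*

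1. *If $\lambda$ is not resonant, every chain of solutions has at most $4n|E|+1$ members.*
2. *If $\lambda\ne\frac14$ and the bounds are all rational, as is $\lambda$, then there are finitely many solutions, and each is rational of polynomial size.*

*Proof.* (1) The graphs $G_C$ have at most $2n|E|$ tests in total. Let $z\le y$ be distinct solutions. Choose a component $C$ on which they differ, such that they agree on all other components reachable from $C$. Lemma 4.3, applied to $G_C$, gives a test with $\ell(y)\ge0\ge\ell(z)$ that has positive weight on a vertex where $y>z$. Hence $\ell(y)>\ell(z)$, and the two values have different signs in $\{-,0,+\}$. Along a chain, each test changes its sign at most twice.

(2) For finiteness, induction over the components reduces to a symmetric graph. Let $y$ be a solution, and let $S$ initially be the set of vertices where $y$ equals one of its bounds. Outside $S$ we have $y=My$. Take an edge of largest amplitude $A$ among those with an endpoint outside $S$. If $A=0$, then $y$ vanishes outside $S$.

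Otherwise, Lemma 4.1(3) extends this edge in both directions to a walk on which $y$ is a sinusoid of amplitude $A$, for as long as the ends lie outside $S$. Since $\theta/\pi$ is irrational, a nonzero sinusoid takes each value at most twice. So both ends reach $S$, and the walk has at most $2n$ vertices. By (2), its values are determined by those at its ends. Add its vertices to $S$ and repeat. In this way $y$ is determined by a choice from a finite set.

The solutions of one type, in the sense of Lemma 4.6, form a rational polytope with a description of polynomial size. By finiteness each nonempty polytope is a single point, which therefore has polynomial size. ∎

By Corollary 3.2, part 1 fails for every resonant $\lambda$.

In a *parity* game, each non-sink also has an integer priority. Player 1 wins a finite play if it ends in $T$, and an infinite play if the largest priority seen infinitely often is even. Strategies may use the history of the play. We need the one-step calculation underlying Theorem 2.1, which is due to [1].

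**Lemma 5.2.** *Let $y:V\to[-1,1]$, and let $v$ be a non-sink with bounds $\pm1$. If the lead at $v$ exceeds $Fy(v)$, then Player 1 can ensure that the lead at the next vertex $u$ exceeds $y(u)$. If the lead is below $Fy(v)$, then Player 2 can ensure that the next lead is below $y(u)$.*

*Proof.* Let $y^+$ and $y^-$ be the extreme values of $y$ on $\Gamma(v)$. If $a>Fy(v)$, then $Fy(v)<1$, so $ca>(y^++y^-)/2$. Player 1 bids $(y^+-y^-)/4$, which she can afford because $y^-\ge-1$. If she wins, her lead exceeds $y^-$ and she moves to a minimizing neighbor. If she loses, her lead exceeds $y^+$. Player 2 uses the same bid and a maximizing neighbor. ∎

**Theorem 5.3.** *Robin Hood parity games on reversible graphs with rational $0<\lambda<\frac12$ have threshold functions. For every fixed number of priorities, these can be computed exactly in polynomial time.*

*Proof.* We use the standard recursion on the largest priority [12], and bound its loops by Proposition 5.1. Assume first that $\lambda\ne\frac14$.

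For the induction, give each sink $s$ a rational value $h(s)\in[-1,1]$. A play that ends at $s$ with lead $a$ is won by Player 1 if $a>h(s)$, by Player 2 if $a<h(s)$, and by neither otherwise. With $h=-1$ on $T$ and $h=1$ on the other sinks, a win in this sense is a win in the original game. We use the box that pins the sinks at $h$ and has bounds $\pm1$ elsewhere.

Call $y$ a *lower bound* if Player 2 wins from every $v$ with lead below $y(v)$. Call it an *upper bound* if Player 1 wins from every $v$ with lead above $y(v)$. We compute a solution that is both. If all vertices are sinks, $h$ will do. Otherwise, let $B$ be the set of vertices of largest priority. We treat an even largest priority. For an odd one, exchange the players and reverse the order.

For a function $x$ in the box with $x\le Fx$, let $x^\uparrow=\lim_kF^kx$. This is a solution. It is also the least solution of the box $(x,\mathrm{hi})$, so Theorem 4.8 computes it. If $x$ is a lower bound, then Lemma 5.2 shows that every $F^kx$ is one, and hence so is $x^\uparrow$.

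We maintain a solution $x$ that is a lower bound, starting with $x=\mathrm{lo}^\uparrow$. Turn the vertices of $B$ into sinks with values $x$. The new graph is reversible and has fewer priorities, so recursion gives a solution $y$ of its box that is both a lower and an upper bound there. There are two cases.

*The case $y\le x$.* Then $x$ is an upper bound, and we stop. Indeed, suppose Player 1 has lead above $x$. Outside $B$ she follows her strategy for the smaller game. It either wins without visiting $B$, or reaches $B$ with lead above $x$. On $B$ she uses Lemma 5.2 and $x=Fx$ to stay above $x$ for one step, and starts again. If $B$ is visited infinitely often, she wins because its priority is even. Otherwise she wins after the last visit.

*The case $y\not\le x$.* The function $y$ is a lower bound in the full game: Player 2 either wins without visiting $B$, or reaches $B$ with lead below $x$. So $x'=\max(x,y)$ is a lower bound. Moreover $x'\le Fx'$, because $x=Fx$, while $y=Fy$ outside $B$ and $y=x$ on $B$. Replace $x$ by $(x')^\uparrow$ and repeat.

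The successive functions $x$ form a strictly increasing chain of solutions of one box. By Proposition 5.1, there are at most $4n|E|+1$ of them, each of polynomial size. Thus the recursion terminates, and it takes polynomial time when its depth is fixed.

For $\lambda=\frac14$, run the same procedure on the original game. All functions that occur take values in $\{-1,0,1\}$, so the limits $x^\uparrow$ and the loops stabilize within $2n$ steps. ∎

## 6 Discussion and Future Research

Redistribution destroys the uniqueness on which steepest-path algorithms rely, but undirected games remain solvable in polynomial time. Reversibility lets a single walk serve for comparison in both directions. As a result, a descent from above cannot pass the greatest solution without driving one of polynomially many tests to zero or below.

Our algorithm is weakly polynomial, since the number of iterations in Proposition 4.7 depends on the bit length of $\lambda$. The bound on chains does not, so a strongly polynomial algorithm may exist. We also leave open the complexity of parity games on undirected graphs when the number of priorities is unbounded.

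A further question concerns the duration of play. For $\lambda=0$, repeated local averaging on undirected graphs converges in a number of steps polynomial in the size of the graph and in the number of bits of accuracy [2]. For fixed non-resonant $\lambda$, can Player 1 always win on an undirected graph in a number of moves polynomial in $n$ and $\log(1/\varepsilon)$, when she starts $\varepsilon$ above the threshold?
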